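# Asynchronous HyperLTL Satisfiability Is Σ¹₂-Complete, with a Classification by Quantifier Prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (AHLTL) relates execution traces that are read at different speeds, as prescribed by a quantified trajectory. Regaud and Zimmermann placed its satisfiability problem between $\Sigma^1_1$ and $\Sigma^1_2$ and expected further trajectory quantifiers to make it harder.

We prove that AHLTL satisfiability is $\Sigma^1_2$-complete, already for two trace quantifiers. More generally, for every prefix in which the trace quantifiers precede the trajectory quantifiers, satisfiability and model-checking are each either decidable or complete for an explicit level of the analytical hierarchy. With several quantifiers over fair trajectories, satisfiability reaches every level $\Sigma^1_n$, $n\ge1$, using one trace variable. If the order of the quantifiers is unrestricted, it is $\Sigma^2_1$-complete. All results concern the logic with the next operator.

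## 1 Introduction

Security requirements such as noninterference compare several executions of a system. HyperLTL [4] specifies them by quantifying over traces, which it then reads in lockstep. Its model-checking problem is decidable, whereas its satisfiability problem is $\Sigma^1_1$-complete [7].

Lockstep is too rigid when corresponding events happen at different times. AHLTL [1] therefore places one more quantifier, $\mathsf E$ or $\mathsf A$, behind the trace quantifiers. It ranges over trajectories, which say at each instant which traces advance. Hsu et al. [8] allow several trajectory quantifiers; see also [2].

The best known bounds are due to Regaud and Zimmermann [10]:

- Model-checking AHLTL is equivalent to truth in second-order arithmetic. Their reduction uses unboundedly many trace quantifiers.
- Satisfiability is $\Sigma^1_1$-complete for the fragment with $\mathsf E$ (E-AHLTL).
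- For the fragment with $\mathsf A$ (A-AHLTL), they give a $\Sigma^1_1$ lower bound and a $\Sigma^1_2$ upper bound.

They leave this gap open, and they expect satisfiability to become harder under arbitrary trajectory quantification.

**Our Contribution.** We close the gap: satisfiability of A-AHLTL, and hence of AHLTL, is $\Sigma^1_2$-complete. In particular, there is no computable satisfiability-preserving translation from A-AHLTL to E-AHLTL or to HyperLTL.

This is one case of a classification of all prefixes $wu$, where $w$ is a nonempty word of trace quantifiers and $u$ a nonempty word of trajectory quantifiers. Regard $\exists,\mathsf E$ as existential and $\forall,\mathsf A$ as universal. If a word $v$ of quantifiers has $n$ maximal blocks of equal polarity, put

$$\mathcal C(v)=\begin{cases}\Sigma^1_n&\text{if $v$ starts existentially,}\\ \Pi^1_n&\text{otherwise.}\end{cases}$$

Apart from explicitly listed decidable cases, satisfiability is $\mathcal C(\exists u)$-complete (Theorem 1) and model-checking is $\mathcal C(wu)$-complete (Theorem 3). For example, satisfiability for the prefix $\forall\mathsf A\mathsf E$ is $\Sigma^1_3$-complete, which confirms the expectation of [10]. If trajectory quantifiers may precede trace quantifiers, satisfiability becomes $\Sigma^2_1$-complete (Theorem 2). For several trajectories we use the fair semantics of [8]. We keep the next operator, which belongs to AHLTL but is omitted in [8].

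| Prefixes | Satisfiability | Model-checking |
|---|---|---|
| all $w\mathsf E$ together [10] | $\Sigma^1_1$-complete | second-order arithmetic |
| all $w\mathsf A$ together [10] | $\Sigma^1_1$-hard, in $\Sigma^1_2$ | second-order arithmetic |
| $\exists^+\mathsf E$, $\forall\mathsf E$, $\exists\mathsf A$, $\forall\mathsf A$ | decidable | decidable |
| $\forall\exists^+\mathsf E$ | $\Sigma^1_1$-complete | decidable |
| every other $w\mathsf E$ | $\Sigma^1_1$-complete | $\mathcal C(w\mathsf E)$-complete |
| $\forall\forall^+\mathsf A$, $\exists\forall^+\mathsf A$ | $\Sigma^1_2$-complete | decidable |
| every other $w\mathsf A$ | $\Sigma^1_2$-complete | $\mathcal C(w\mathsf A)$-complete |
| every $wu$ with $\lvert u\rvert\ge2$ | $\mathcal C(\exists u)$-complete | $\mathcal C(wu)$-complete |

*Table 1: Earlier results (first two rows) and the classification proved here.*

The closest technical precedent is Finkel's theorem that universality of two-tape Büchi automata is $\Pi^1_2$-complete [6]. We borrow his padding of inputs and his use of exponentially growing blocks to store counters. Three further difficulties arise here. A trajectory carries no control state, a model may repeat letters to hide that a trace advances, and the two reading heads may belong to opposing quantifiers. We store an entire machine configuration in the distance between two heads, using the prime coding of Minsky [9] in the manner of Conway's FRACTRAN [5]. The simulation tolerates arbitrary pauses, and only one head has to cooperate.

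Detecting moves through an alternating proposition is due to Bozzelli, Peron, and Sánchez [3]. Their $\Sigma^1_1$ lower bound for single-trace satisfiability essentially covers the prefixes $\forall\forall\mathsf E$ and $\exists\forall\mathsf E$. Undecidability of model-checking for $\forall\forall\mathsf E$ was shown in [1]. Our decidable cases use standard automata constructions.

## 2 Preliminaries

A trace is an infinite word of sets of propositions. In each construction we project away the propositions it does not use. A *stretching* of a trace replaces each letter by a finite, positive number of copies. A transition system $\mathcal T$ is a finite vertex-labeled graph with at least one initial vertex and no dead ends. Its set of traces is $\mathrm{Tr}(\mathcal T)$.

### 2.1 Asynchronous HyperLTL

A sentence is a sequence of quantifiers followed by a *matrix*

$$\psi::=\mathtt p_{x,\tau}\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi .$$

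We use the other Boolean connectives and $\mathbf F,\mathbf G$ as abbreviations. Trace variables $x$ are bound by $\exists$ or $\forall$, and trajectory variables $\tau$ by $\mathsf E$ or $\mathsf A$. Each variable is bound once, and quantifiers may be vacuous.

The *prefix* of a sentence is its word of quantifier symbols. It is *layered* if it has the form $wu$ with $w\in\{\exists,\forall\}^+$ and $u\in\{\mathsf E,\mathsf A\}^+$. AHLTL is the case $|u|=1$.

Let $V$ be the set of trace variables occurring in $\psi$. A *trajectory* is a sequence $t\in(2^V)^\omega$. It is *proper* if no $t(i)$ is empty, and *fair* if each $x\in V$ belongs to infinitely many $t(i)$. A *pointer* is a function $p\colon\mathbb N\to\mathbb N$ with $p(0)=0$ and $p(i+1)-p(i)\in\{0,1\}$.

We call a pair $(x,\tau)$ a *head*. If $x$ is assigned $\sigma$ and $\tau$ is assigned $t$, this head has the pointer $p(i)=|\{j<i: x\in t(j)\}|$ and sees the letter $\sigma(p(i))$ at time $i$. An atom holds if its head sees its proposition. The matrix is then evaluated at time $0$ as in LTL.

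Trace quantifiers range over a nonempty set of traces, which is a model if the sentence is true. Satisfiability asks whether a model exists. Model-checking asks whether $\mathrm{Tr}(\mathcal T)$ is one.

With a single trajectory quantifier there are three conventions: it ranges over the proper trajectories [10], over the proper and fair ones [3], or over the fair ones [8]. Theorems 1 and 3 hold under each of them. With several trajectory quantifiers, all of them range over the fair trajectories. A trajectory always schedules all of $V$, including variables bound later.

### 2.2 Arithmetic and Complete Problems

We use the lightface classes $\Sigma^1_n$ and $\Pi^1_n$, which are closed under number quantification [12], and computable many-one reductions. A set is in $\Sigma^2_1$ if it is defined by existential quantifiers over subsets of $2^{\mathbb N}$, followed by a formula with only first- and second-order quantifiers.

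Truth of a matrix under an assignment is arithmetical, uniformly in the matrix: translate it into a deterministic parity automaton and run that automaton on the letters seen by the heads. Properness and fairness are arithmetical. So is membership in $\mathrm{Tr}(\mathcal T)$, by König's lemma.

A *fraction machine* $\mathcal M$ over $\{0,1\}^n$ consists of a modulus $M\ge2$, a set $\mathrm{Acc}$ of residues modulo $M$, and finitely many rules $e=(c,r,a,b)$ with

$$c\in\{0,1\}^n,\qquad 0\le r<M,\qquad 1\le b<a,\qquad a\mid M,\qquad b\mid M,\qquad b\mid r.$$

A run on an infinite word $\gamma$ is a sequence $d_0=1,d_1,\dots$ in which each $d_{k+1}=ad_k/b$ for some rule $(\gamma(k),\,d_k\bmod M,\,a,\,b)$. The $d_k$ are integers, and $d_k\le M^k$. The machine *accepts* $\gamma$ if some run has $d_k\bmod M\in\mathrm{Acc}$ infinitely often, and *rejects* it otherwise. We identify $\gamma$ with an $n$-tuple of sequences in $\{0,1\}^\omega$.

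**Lemma 1.** *Let $n\ge0$ and $Q_1,\dots,Q_n\in\{\exists,\forall\}$. Deciding, for a given $\mathcal M$, whether*

$$Q_1\alpha_1\cdots Q_n\alpha_n:\ \mathcal M\text{ accepts }(\alpha_1,\dots,\alpha_n)$$

*is $\mathcal C(Q_1\cdots Q_n\exists)$-hard. With "rejects" in place of "accepts", it is $\mathcal C(Q_1\cdots Q_n\forall)$-hard.*

*Proof.* The second claim follows from the first by complementation. Let $Z\in\mathcal C(Q_1\cdots Q_n\exists)$. By Kleene's normal form [12], there is a decidable predicate $D$ such that $z\in Z$ if and only if

$$Q_1\alpha_1\cdots Q_n\alpha_n\,\exists\alpha:\ D(z,\alpha_1{\restriction}j,\dots,\alpha_n{\restriction}j,\alpha{\restriction}j)\text{ for infinitely many }j,$$

where all sequences are binary. Indeed, the usual normal form has a $\Pi^0_2$ matrix, saying that every number has a witness. Let $D$ hold at $j$ if the largest $i\le j$ such that all numbers below $i$ have a witness within length $j$ has just increased.

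Given $z$, we first build a nondeterministic Büchi counter machine. It starts with all counters zero. In each step it reads one letter, tests its counters for zero, and changes each by at most one, never decrementing a zero counter. It is the product of a worker and a clock.

In stage $j$, the worker stores the current input letter, guesses the next bit of $\alpha$, and evaluates $D$ on the stored prefixes. It visits an accepting state exactly if $D$ holds, and then idles in a non-accepting state. There are finitely many possible stored prefixes, so the duration of stage $j$ has a computable bound $g(j)$.

The clock is deterministic and ignores the input. By computing $g(j)$ and counting it down, it produces ticks at times $T_0<T_1<\cdots$ with $T_{j+1}-T_j>g(j)$. The worker starts stage $j$ at time $T_j$.

Thus the product accepts exactly those inputs whose subsequence at $T_0,T_1,\dots$ satisfies the condition beginning with $\exists\alpha$. Taking this subsequence maps $\{0,1\}^\omega$ onto itself in each coordinate. Hence quantifying over the inputs with $Q_1,\dots,Q_n$ expresses $z\in Z$.

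It remains to obtain a fraction machine. Give the initial state the code $1$, and give the other states and the counters distinct primes as codes. Let $P$ be a prime larger than the product of all codes, and let $M$ be $P$ times that product. Represent a configuration after $k$ steps by

$$P^k\cdot\mathrm{code}(\text{state})\cdot\prod_{\text{counters }C}\mathrm{code}(C)^{\mathrm{value}(C)}.$$

The residue of this number modulo $M$ determines the state and the outcomes of all zero tests. For each transition and each residue enabling it, add a rule for the transition's input letter with the following $b$ and $a$:

- $b$ is the product of the codes of the source state and of the decremented counters.
- $a$ is $P$ times the product of the codes of the target state and of the incremented counters.

These rules have the required form. Let $\mathrm{Acc}$ consist of the residues indicating accepting states. The two machines then have corresponding runs and accept the same words. ∎

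**Remark 1.** We will often replace quantifiers over traces or trajectories by quantifiers over binary sequences. Suppose the value of each quantified variable, together with the earlier values, determines a sequence $\alpha_i$. Suppose also that every sequence can be obtained, whatever the earlier values are. Then, for any property of the $\alpha_i$, quantifying over the variables is equivalent to quantifying over the $\alpha_i$ with the same polarities. This follows by induction on the number of quantifiers.

## 3 Counting with Two Heads

This section shows how two heads simulate a fraction machine $\mathcal M$. We use propositions $\dagger,\#,\mathtt v$ and *phases* $\mathtt r_0,\dots,\mathtt r_{M-1}$. A trace is a *pre-ruler* if

- $\dagger$ holds exactly at the even positions,
- position $i$ carries $\mathtt r_{i\bmod M}$ and no other phase,
- $\#$ holds only at positive multiples of $M$, and
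- $\mathtt v$ has the same value at $i$ and $i+1$ unless $\#$ holds at $i$.

These conditions amount to constraints on the first letter and on pairs of consecutive letters. So the pre-rulers are the traces of a transition system $\mathcal T_M$ whose vertices are letters.

Positions carrying $\#$ are *markers*. A *ruler* is a pre-ruler with infinitely many markers $m_0<m_1<\cdots$. With $m_{-1}=-1$, its $k$-th block is $B_k=(m_{k-1},m_k]$. Its *content* is the sequence of values of $\mathtt v$ on $B_0,B_1,\dots$. It is *wide* if $m_k-m_{k-1}>M^k$ for all $k$. Every binary sequence is the content of a wide ruler.

For a head $H$, define

$$\mathit{mv}_H=(\dagger_H\leftrightarrow\mathbf X\neg\dagger_H),\qquad \mathit{leave}_H=\#_H\wedge\mathit{mv}_H.$$

If $\mathit{mv}_H$ holds, then $H$ advances. On pre-rulers the converse holds too.

Let the LTL formula $\mathit{valid}_H$ say that $H$ first sees an initial vertex of $\mathcal T_M$, and that in each step its letter either stays the same or follows an edge. This always holds on a pre-ruler. If $\mathit{valid}_H\wedge\mathbf{GF}\mathit{leave}_H$ holds, then $H$ reads its entire trace, and that trace is a stretching of a ruler. If

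$$\mathit{exact}_H=\mathit{valid}_H\wedge\mathbf{GF}\mathit{leave}_H\wedge\mathbf G\,\mathit{mv}_H$$

holds, then the trace is itself a ruler.

### 3.1 The Simulation

Fix two heads, a *leader* $\ell$ and a *follower* $f$, and formulas $\beta_1,\dots,\beta_n$ that will provide the input. When the leader leaves $m_k$, the follower should be $d_k$ positions behind. It then moves at $b/a$ times the leader's speed until it reaches $m_k$. This multiplies the lag by $a/b$.

Let $\mathit{lag}_r$ say that the leader's phase minus the follower's phase is $r$ modulo $M$. Let $\mathit{in}_c$ say that $\beta_1,\dots,\beta_n$ have the truth values $c$. For a rule $e=(c,r,a,b)$, define

$$\begin{aligned}
\mathit{start}&=\mathit{leave}_\ell,\qquad \mathit{arrive}=\mathit{mv}_\ell\wedge\mathbf X\#_\ell,\qquad \mathit{together}=(\mathit{mv}_f\leftrightarrow\mathit{mv}_\ell),\\
\mathit{slow}_e&=\mathit{mv}_f\leftrightarrow\Big(\mathit{mv}_\ell\wedge\bigvee_{j<M,\ j\bmod a\,\ge\,a-b}(\mathtt r_j)_\ell\Big),\\
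\mathit{busy}_e&=\mathit{slow}_e\wedge\neg\#_f\wedge\neg\mathit{arrive},\\
\mathit{step}_e&=\mathit{in}_c\wedge\mathit{lag}_r\wedge\big(\mathit{busy}_e\ \mathbf U\ (\#_f\wedge(\mathit{together}\ \mathbf U\ \mathit{start}))\big),\\
\mathit{spill}_e&=\mathit{in}_c\wedge\mathit{lag}_r\wedge\big(\mathit{busy}_e\ \mathbf U\ (\neg\#_f\wedge\mathit{arrive})\big).
\end{aligned}$$

Suppose the leader starts at phase $0$, its phase increases cyclically, and $\mathit{slow}_e$ is obeyed. Since $a\mid M$, the follower joins exactly the last $b$ of every $a$ advances of the leader. Hence, for every positive multiple $d$ of $b$,

$$\text{the follower's $d$-th advance coincides with the leader's $(ad/b)$-th advance.}\tag{1}$$

The next formulas describe a complete simulation and a simulation that runs out of space:

$$\begin{aligned}
\mathit{init}&=(\neg\mathit{mv}_\ell\wedge\neg\mathit{mv}_f)\ \mathbf U\ \big(\mathit{mv}_\ell\wedge\neg\mathit{mv}_f\wedge\mathbf X(\mathit{together}\ \mathbf U\ \mathit{start})\big),\\
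\mathit{ok}&=\mathit{start}\to\textstyle\bigvee_e\mathit{step}_e,\\
\mathit{run}&=\mathit{init}\wedge\mathbf G\,\mathit{ok}\wedge\mathbf{GF}\big(\mathit{start}\wedge\textstyle\bigvee_{r\in\mathrm{Acc}}\mathit{lag}_r\big),\\
\mathit{overflow}&=\mathit{init}\wedge\big(\mathit{ok}\ \mathbf U\ (\mathit{start}\wedge\textstyle\bigvee_e\mathit{spill}_e)\big).
\end{aligned}$$

Let $\ell$ and $f$ read rulers with the same markers, using pointers $p$ and $q$. Let $s_k$ be the time at which $\ell$ leaves $m_k$, if it does. We say that $\gamma$ is *supplied* if $\beta_1,\dots,\beta_n$ evaluate to $\gamma(k)$ at time $s_k$ whenever $s_k$ exists and $q(s_k)\in B_k$.

**Lemma 2.** *Let $\ell$ and $f$ read rulers with the same markers.*

1. *If $\mathit{run}$ holds and $\gamma$ is supplied, then $\mathcal M$ accepts $\gamma$.*
2. *If $\mathit{overflow}$ holds, then the rulers are not wide.*
3. *If $\mathcal M$ accepts $\gamma$, then there is an unbounded pointer $h$ such that $\mathit{run}\vee\mathit{overflow}$ holds whenever $p$ is unbounded, $q=h\circ p$, and $\gamma$ is supplied.*

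*Proof.* Say that round $k$ *begins with lag* $d$ if $s_k$ exists, $q(s_k)=m_k-d$, and $1\le d<m_k-m_{k-1}$. In that case $q(s_k)\in B_k$. If $\mathit{init}$ holds, round $0$ begins with lag $1$.

Suppose round $k$ begins with lag $d$. Let $e=(c,r,a,b)$ be a rule with $r=d\bmod M$, and put $d'=ad/b$. Note that $b\mid d$. By (1), while $\mathit{slow}_e$ is obeyed from $s_k$ on, the follower sees no marker as long as the leader is below $m_k+d'$. It reaches $m_k$ exactly when the leader reaches $m_k+d'$. This has two consequences.

(a) *If $\mathit{step}_e$ holds at $s_k$, then round $k+1$ begins with lag $d'$.* The follower reaches $m_k$ without the leader stepping onto a marker, so $m_k+d'<m_{k+1}$. From then on, $\mathit{together}$ preserves the lag until $s_{k+1}$, which exists.

(b) *If $\mathit{spill}_e$ holds at $s_k$, then $m_{k+1}-m_k\le d'$.* The leader gets to $m_{k+1}-1$ while the follower has not yet reached $m_k$, so $m_{k+1}-1<m_k+d'$.

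If $\mathit{run}$ holds, then by (a) the rounds begin with lags $d_0,d_1,\dots$ that form a run on the supplied word. The last conjunct makes this run accepting, which proves the first claim.

If $\mathit{overflow}$ holds, then (a) shows that some round $k$ begins with a lag $d\le M^k$ and satisfies some $\mathit{spill}_e$. By (b), $m_{k+1}-m_k\le M^{k+1}$. This proves the second claim.

For the third, fix an accepting run $d_0,d_1,\dots$ with rules $e_0,e_1,\dots$. The follower moves only when the leader does. It skips the leader's first advance and joins all further ones until the leader is at $m_0$. From $s_k$ on, it obeys $\mathit{slow}_{e_k}$ until it reaches $m_k$ or the leader reaches $m_{k+1}$.

- If $m_k+d_{k+1}<m_{k+1}$, it then moves with the leader until $s_{k+1}$. So $\mathit{step}_{e_k}$ holds at $s_k$, and we continue with round $k+1$.
- Otherwise $\mathit{spill}_{e_k}$ holds at $s_k$, and the follower joins all subsequent advances.

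Whether the follower joins an advance depends only on the leader's position. This defines an unbounded pointer $h$ independent of $p$. If the second case never occurs, $\mathit{run}$ holds. Otherwise $\mathit{overflow}$ holds. ∎

To compare the markers of two traces, we use

$$\mathit{differ}=\mathit{together}\ \mathbf U\ \neg(\#_\ell\leftrightarrow\#_f).$$

On pre-rulers with the same markers, it never holds. On pre-rulers with different markers, it holds whenever both heads have the same unbounded pointer.

### 3.2 Trajectories as Inputs

Consider trajectory quantifiers $Q_1\tau_1\cdots Q_N\tau_N$ with $N\ge2$. Let $\ell=(x,\tau_1)$ and $f=(x,\tau_N)$, where $x$ is assigned a ruler. Define

$$\mathit{core}=\begin{cases}\mathit{run}&\text{if }Q_N=\mathsf E,\\ \neg\mathit{run}\wedge\neg\mathit{overflow}&\text{if }Q_N=\mathsf A.\end{cases}$$

Call $\gamma$ *good* if it is accepted, in the first case, or rejected, in the second. Suppose all variables but $\tau_N$ are fixed, and $\gamma$ is supplied for every value of $\tau_N$. As $\tau_1$ is fair, Lemma 2 yields:

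$$Q_N\tau_N\,\mathit{core}\text{ implies that $\gamma$ is good, and the converse holds if the ruler is wide.}\tag{2}$$

The earlier trajectories contribute input through the formulas

$$\mathit{sig}_1=\mathbf X\,\mathit{mv}_\ell,\qquad \mathit{sig}_j=\mathit{mv}_{(x,\tau_j)}\quad(1<j<N).$$

The *signal* of $\tau_j$ is the sequence of truth values of $\mathit{sig}_j$ at the times $s_0,s_1,\dots$. It depends only on the ruler, $\tau_1$, and $\tau_j$.

Every sequence $\alpha$ is a signal. For $j=1$, let the leader pause once at position $m_k+1$ whenever $\alpha(k)=0$, and nowhere else. For $j>1$ and any given $\tau_1$, let $(x,\tau_j)$ pause exactly at the times $s_k$ with $\alpha(k)=0$. This is fair because $s_{k+1}-s_k\ge2$.

## 4 Satisfiability

We first classify the layered prefixes and then lift the restriction on the order of quantifiers. All decidable cases, here and in Section 5, rest on the following observation.

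**Lemma 3.** *Let $\Lambda$ be a nonempty $\omega$-regular set of traces. Let $\psi$ be a matrix whose only trajectory variable is $\tau$ and whose trace variables are among $x,y_1,\dots,y_K$. The values of $x$ that satisfy $\exists y_1\in\Lambda\cdots\exists y_K\in\Lambda\ \mathsf E\tau\,\psi$ form an effectively $\omega$-regular set.*

*Proof.* Consider words whose $i$-th letter lists the letters seen at time $i$ and the variables that advance at time $i$. Variables absent from $\psi$ never advance. The word *read* by a variable consists of its first letter and the letters following its advances. A Büchi automaton can check that

- $\psi$ and the trajectory convention are satisfied,
- letters change only upon advances, and
- each $y_j$ reads a word of $\Lambda$ or a finite prefix of one.

Extracting the word read by $x$ is a finite-state transduction. Its infinite values therefore form an effectively $\omega$-regular set $R_1$, and its finite values an effectively regular set $R_2$. The desired set consists of $R_1$ and all infinite extensions of words in $R_2$. ∎

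**Theorem 1.** *Let $wu$ be a layered prefix. Satisfiability for sentences with this prefix is decidable if $wu\in\exists^+\mathsf E$ or $|w|=|u|=1$. Otherwise it is $\mathcal C(\exists u)$-complete.*

*Proof.* **Decidable cases.** For $\exists^+\mathsf E$, apply Lemma 3 with $\Lambda$ the set of all traces, and test the result for emptiness. A sentence with one trace quantifier is satisfiable exactly if some trace satisfies the part behind that quantifier. For $|u|=1$, these traces form an effectively $\omega$-regular set, by Lemma 3 and complementation.

**Upper bound.** We follow the countable-model argument of [10]. Write $u\psi$ for the part of the sentence behind the trace quantifiers. Its truth depends only on the assigned traces. So closing one trace of a model under Skolem functions gives a countable model.

Thus the sentence is satisfiable exactly if there are a sequence $(\sigma_i)_{i\in\mathbb N}$ of traces and Skolem functions on indices such that every tuple of indices consistent with them satisfies $u\psi$. The sequence and the functions are coded by one set of numbers. Satisfaction of $u\psi$ is a $\mathcal C(u)$ predicate, and this class is closed under the number quantifier over tuples. Hence satisfiability is in $\mathcal C(\exists u)$, even when $w$ is part of the input.

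For the lower bounds, quantifiers that we do not mention are vacuous.

**Lower bound for $u\in\mathsf A^+$.** If $|u|=1$, there are two trace variables $x,y$, and we take $\ell=(x,\tau_1)$ and $f=(y,\tau_1)$. If $|u|\ge2$, we take $\ell=(x,\tau_1)$ and $f=(x,\tau_2)$.

By Lemma 1, it is $\Sigma^1_2$-hard to decide whether a machine $\mathcal M$ over $\{0,1\}$ rejects some word. Set $\beta_1=\mathtt v_\ell$, which supplies the content of the leader's ruler. Let $\mathit{live}$ be the conjunction of $\mathbf{GF}\mathit{leave}_\ell$ and $\mathbf{GF}\mathit{leave}_f$ if trajectories must be fair, and their disjunction otherwise. We use the matrix

$$\psi=\mathit{valid}_\ell\wedge\mathit{valid}_f\wedge\mathit{live}\wedge\neg\mathit{differ}\wedge\neg\mathit{run}\wedge\neg\mathit{overflow}.$$

Suppose $\mathcal M$ rejects $\alpha$, and let $\sigma$ be a wide ruler with content $\alpha$. If both heads read $\sigma$, the first four conjuncts hold under all trajectories. The last two hold by Lemma 2. So $\{\sigma\}$ is a model, whatever $w$ is.

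Conversely, any model provides traces $\sigma,\sigma'$ for $\ell,f$ on which $\psi$ holds under all trajectories. They are stretchings of rulers $\rho,\rho'$. For fair trajectories this is immediate from the first three conjuncts. Otherwise, apply these conjuncts to the two trajectories that only ever move one head.

We claim that the stretching cannot obstruct the simulation. Let $h$ be any unbounded pointer. For $i=0,1,\dots$, schedule the heads as follows.

1. Move $\ell$ alone to the last copy of the letter $\rho(i)$.
2. If $h(i+1)=h(i)$, advance $\ell$ alone. Otherwise, move $f$ alone to the last copy of $\rho'(h(i))$, and then advance both heads.

Some head moves in every step and both move infinitely often, so this schedule is permitted under every convention. The heads see the same letters as heads on $\rho,\rho'$ with pointers $p$ and $h\circ p$, for some unbounded $p$.

Taking the identity for $h$, the conjunct $\neg\mathit{differ}$ shows that $\rho$ and $\rho'$ have the same markers. If $\mathcal M$ accepted the content of $\rho$, the pointer $h$ of Lemma 2(3) would falsify $\psi$. So $\mathcal M$ rejects some word.

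**Lower bound when $|u|\ge2$ and $u$ contains $\mathsf E$.** Let $u=Q_1\cdots Q_N$ and use the setting of Section 3.2. Only one trace variable $x$ will occur. Hence the sentence is satisfiable exactly if some trace satisfies $u\psi$.

If $Q_1=\mathsf E$, take the input formulas $\mathtt v_\ell,\mathit{sig}_2,\dots,\mathit{sig}_{N-1}$ and the matrix $\psi=\mathit{exact}_\ell\wedge\mathit{core}$. The first conjunct holds exactly if $x$ is a ruler and $\ell$ always advances. By (2) and Remark 1, satisfiability implies

$$\exists\alpha_0\,Q_2\alpha_2\cdots Q_{N-1}\alpha_{N-1}:\ (\alpha_0,\alpha_2,\dots,\alpha_{N-1})\text{ is good}.$$

The converse follows by choosing a wide ruler with content $\alpha_0$. By Lemma 1, this problem is hard for $\mathcal C(\exists Q_2\cdots Q_N)=\mathcal C(\exists u)$.

If $Q_1=\mathsf A$, pick $j$ with $Q_j=\mathsf E$. Take the input formulas $\mathtt v_\ell,\mathit{sig}_1,\dots,\mathit{sig}_{N-1}$ and the matrix

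$$\psi=(\neg\mathit{mv}_\ell\wedge\mathit{exact}_{(x,\tau_j)})\vee(\mathit{mv}_\ell\wedge\mathit{core}).$$

Since $\tau_1$ may pause at time $0$, only rulers can satisfy $u\psi$. On a ruler, every such $\tau_1$ is answered by letting $\tau_j$ always advance. So $u\psi$ is equivalent there to $u\,\mathit{core}$ with $\tau_1$ restricted to trajectories that advance at time $0$. These still produce every signal. As before, satisfiability is equivalent to

$$\exists\alpha_0\,Q_1\alpha_1\cdots Q_{N-1}\alpha_{N-1}:\ (\alpha_0,\dots,\alpha_{N-1})\text{ is good},$$

which is $\mathcal C(\exists u)$-hard.

**Lower bound for $u=\mathsf E$.** Here $|w|\ge2$ and $w$ contains $\forall$. Let $x$ be a universally quantified variable and $y$ any other trace variable. Put $f=(x,\tau)$ and $\ell=(y,\tau)$. By Lemma 1 with $n=0$, it is $\Sigma^1_1$-hard to decide whether an input-free machine has an accepting run.

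We add one proposition for each rule. A *run word* is a trace with the following properties:

- $\dagger$ holds exactly at the even positions.
- The trace consists of finite nonempty blocks, and $\#$ holds exactly at their last positions.
- The phase of each position is its offset in its block modulo $M$, counted from $0$.
- Each block carries one rule throughout, whose residue is the block's length modulo $M$.
- Infinitely many of these residues belong to $\mathrm{Acc}$.

These are local constraints and one recurrence condition. As for rulers, there is thus a formula $\mathit{code}_H$ saying that $H$ has an unbounded pointer and reads a stretching of a run word. Let

$$\begin{aligned}\psi={}&\mathit{code}_\ell\wedge\mathit{code}_f\wedge\mathit{leave}_\ell\wedge\neg\mathit{mv}_f\\
&\wedge\mathbf{XG}\Big[(\mathit{leave}_f\leftrightarrow\mathit{leave}_\ell)\wedge\bigwedge_e(e_f\to\mathit{slow}_e)\wedge\Big(\mathit{leave}_f\to\bigwedge_e(e_\ell\leftrightarrow\mathbf Xe_f)\Big)\Big].\end{aligned}$$

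An accepting run gives a run word $\sigma$ with block lengths $d_0,d_1,\dots$. Let $\ell$ always advance. Let $f$ wait once and then obey $\mathit{slow}_e$ for the rule $e$ that it sees. This trajectory is proper and fair, and it satisfies $\psi$ by (1). So $\{\sigma\}$ is a model.

Conversely, every model contains traces $\sigma_0,\sigma_1,\dots$ such that each assignment $x\mapsto\sigma_i$, $y\mapsto\sigma_{i+1}$ satisfies $\mathsf E\tau\,\psi$. If $y$ is existential and bound after $x$, choose successive witnesses. In all other cases some trace can be assigned to both variables, which gives a constant sequence.

Each $\sigma_i$ is a stretching of a unique run word. Let $n_{i,k}$ and $e_{i,k}$ be the length and the rule of block $k$ of that word. The formula forces the follower's block $k$ and the leader's block $k+1$ to be traversed simultaneously. By (1),

$$n_{i+1,0}=1,\qquad n_{i+1,k+1}=\tfrac ab\,n_{i,k},\qquad e_{i+1,k+1}=e_{i,k+1},$$

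where $a,b$ come from $e_{i,k}$. Therefore the diagonal $d_k=n_{k+1,k}$ is a run with rules $e_{k+1,k}$. For $k\ge1$ we have $e_{k+1,k}=e_{0,k}$, so this run is accepting. ∎

**Corollary 1.** *Satisfiability of A-AHLTL and of AHLTL is $\Sigma^1_2$-complete. Satisfiability for all layered prefixes together is equivalent to truth in second-order arithmetic, even with one trace variable.*

*Proof.* The upper bound above is uniform in $w$, which gives the first claim. Both bounds are effective in $u$, and the normal form in Lemma 1 can be computed from a sentence of second-order arithmetic. This gives the second. ∎

**Remark 2.** A lower bound for $\mathsf A$ must prevent the model from hiding moves. The sentence in the $\Sigma^1_1$-hardness proof of [10, Theorem 3] has the form "if $\dagger$ alternates, then $\psi$". As printed, it holds in every model on which $\dagger$ is constant. We do not rely on that argument, and Theorem 1 implies the bound stated there.

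The upper bound of Theorem 1 depends on countable models. These need not exist once an existential trace quantifier follows $\mathsf A$.

**Theorem 2.** *Satisfiability for sentences with arbitrary prefixes is $\Sigma^2_1$-complete. Hardness holds for the class $\mathsf A\{\exists,\forall\}^+$ if trajectories must be proper, with or without fairness. With fair trajectories, it holds for the class $\mathsf E\mathsf A\{\exists,\forall\}^+$.*

*Proof.* For the upper bound, guess a nonempty set of traces and Skolem functions for all existential quantifiers. These are coded by subsets of $2^{\mathbb N}$. A second-order formula can state that the functions take values of the correct kind and that every assignment consistent with them satisfies the matrix.

For the lower bound, we use that HyperQPTL satisfiability is $\Sigma^2_1$-hard [11]. This logic extends HyperLTL by prefix quantifiers $\exists q$ and $\forall q$, which choose a sequence of truth values for an atom $q$ shared by all traces.

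Call a set of traces *full* if every binary sequence is the sequence of values of $\mathtt v$ on one of its traces. Take a HyperQPTL sentence that uses neither $\mathtt v$ nor $\dagger$. Replace each quantifier over an atom $q$ by one over a new trace variable $x_q$, and replace $q$ by $\mathtt v_{x_q}$. This gives a HyperLTL sentence $\chi=Q_1x_1\cdots Q_Kx_K\,\theta$. It has a full model exactly if the original sentence is satisfiable: in one direction label the traces with $\mathtt v$ in all possible ways, and in the other project $\mathtt v$ away.

We let a trajectory enforce fullness, as a universally quantified atom does in [11]. With all heads governed by $\tau$, consider

$$\begin{aligned}\mathsf A\tau\,\forall z\,\forall z'\,\exists y\,Q_1x_1\cdots Q_Kx_K\quad&\mathbf G\Big(\mathit{mv}_z\vee\mathit{mv}_{z'}\vee\mathit{mv}_y\vee\bigvee_j\mathit{mv}_{x_j}\Big)\\
{}\wedge{}&\big(\mathbf G\,\mathit{mv}_y\to\mathbf G(\mathtt v_y\leftrightarrow(\mathit{mv}_z\leftrightarrow\mathit{mv}_{z'}))\big)\\
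{}\wedge{}&\Big(\big(\mathbf G\bigwedge_j\mathit{mv}_{x_j}\big)\to\theta\Big).\end{aligned}$$

Take a full model of $\chi$ and add $\dagger$ at the even positions. Then the formulas $\mathit{mv}$ describe the trajectory exactly. The first conjunct holds by properness, fullness provides a witness for the second, and $\chi$ provides the witnesses for the third.

Conversely, take a model of the displayed sentence. Assign any of its traces to $z$. Consider the trajectory that moves only $z$ up to and including time $i$, and all variables afterwards. The first conjunct forces $\dagger$ to change between positions $i$ and $i+1$. So $\dagger$ alternates on every trace of the model.

Given $\alpha\in\{0,1\}^\omega$, let $y$ and the $x_j$ always advance. Let $z$ advance at all even times, $z'$ at all odd times, and both at the times $i$ with $\alpha(i)=1$. This trajectory is proper and fair, and the second conjunct yields a trace on which $\mathtt v$ spells $\alpha$. So the model is full. Finally, the trajectory that always moves all variables shows that it satisfies $\chi$.

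For fair trajectories that may have empty steps, put $\mathsf E\tau'$ in front and replace the first conjunct by $\mathbf G\,\mathit{mv}_{(z,\tau')}$. This again forces $\dagger$ to alternate on all traces, and on such traces it is satisfied by letting $\tau'$ always move all variables. The rest is unchanged. ∎

## 5 Model-Checking

A transition system can have uncountably many traces, so alternations of trace quantifiers now count as well.

**Theorem 3.** *Let $wu$ be a layered prefix. Model-checking for sentences with this prefix is decidable if*

$$wu\in\exists^+\mathsf E\ \cup\ \forall\exists^*\mathsf E\ \cup\ \forall^+\mathsf A\ \cup\ \exists\forall^*\mathsf A.$$

*Otherwise it is $\mathcal C(wu)$-complete.*

*Proof.* Negating a sentence dualizes its prefix and complements the answer. It therefore suffices to treat one prefix of each dual pair.

For $\exists^+\mathsf E$ and $\forall\exists^*\mathsf E$, Lemma 3 with $\Lambda=\mathrm{Tr}(\mathcal T)$ yields an $\omega$-regular set $R$ of values for the first variable. It remains to test $\mathrm{Tr}(\mathcal T)\cap R\ne\emptyset$ or $\mathrm{Tr}(\mathcal T)\subseteq R$, respectively.

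For the upper bound, replace each quantifier by a set quantifier of the same polarity, relativized to $\mathrm{Tr}(\mathcal T)$ or to the permitted trajectories. The relativizations and the matrix are arithmetical by Section 2.2. This gives membership in $\mathcal C(wu)$.

For the lower bounds we use the system $\mathcal T_M$ and trace variables $x_1,\dots,x_K$. If $x_1$ is assigned a ruler, let $\alpha_i$ be the sequence of values that $\mathtt v$ takes on $x_i$ at the markers of $x_1$. Thus $\alpha_1$ is the content of $x_1$. For $i>1$, every sequence arises as $\alpha_i$, even from a ruler with the same markers as $x_1$.

**Several trajectories.** Let $u=Q_1\cdots Q_N$ with $N\ge2$, let $K=|w|$, and assume by duality that $w$ starts with $\exists$. Use Section 3.2 with $x=x_1$ and the input formulas

$$\mathtt v_{x_1,\tau_1},\dots,\mathtt v_{x_K,\tau_1},\ \mathit{sig}_1,\dots,\mathit{sig}_{N-1}.$$

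Let $\mathit{lock}=\mathbf G\bigwedge_{i\le K}(\mathit{mv}_{(x_i,\tau_1)}\leftrightarrow\mathit{mv}_\ell)$. The matrix is

$$\psi=\begin{cases}\mathbf{GF}\mathit{start}\wedge\mathit{lock}\wedge\mathit{core}&\text{if }Q_1=\mathsf E,\\ \mathbf{GF}\mathit{start}\wedge(\mathit{lock}\to\mathit{core})&\text{if }Q_1=\mathsf A.\end{cases}$$

By fairness, the first conjunct says that $x_1$ is a ruler. The formula $\mathit{lock}$ restricts $\tau_1$ to trajectories that move all variables together. These produce every signal, and under them the first $K$ input formulas supply $\alpha_1,\dots,\alpha_K$.

Consider the statement that quantifies these $K$ sequences and the $N-1$ signals according to $wQ_1\cdots Q_{N-1}$ and asserts that the resulting word is good. By (2) and Remark 1, it holds if $\mathcal T_M$ satisfies the sentence. The converse follows by choosing $x_1$ wide. By Lemma 1, this problem is $\mathcal C(wu)$-hard.

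**One trajectory.** By duality, let $u=\mathsf A$. Outside the decidable cases, $w\in Q_1\cdots Q_K\forall^*$ with $K\ge2$ and $Q_K=\exists$. The trailing universal quantifiers will be vacuous. Put $\ell=(x_1,\tau)$, $f=(x_K,\tau)$, $\beta_i=\mathtt v_{x_i,\tau}$ for $i\le K$, and

$$\mathit{lock}=\mathbf G\bigwedge_{i<K}(\mathit{mv}_{(x_i,\tau)}\leftrightarrow\mathit{mv}_\ell).$$

The matrix is

$$\psi=\begin{cases}(\mathbf G\,\mathit{mv}_\ell\to\mathbf{GF}\#_\ell)\wedge\neg\mathit{differ}\wedge\neg\big(\mathit{lock}\wedge(\mathit{run}\vee\mathit{overflow})\big)&\text{if }Q_1=\exists,\\ \neg\mathit{differ}\wedge\neg(\mathit{lock}\wedge\mathit{run})&\text{if }Q_1=\forall.\end{cases}$$

The formula $\mathsf A\tau\,\neg\mathit{differ}$ holds exactly if $x_K$ and $x_1$ have the same markers. So $\exists x_K$ effectively ranges over such traces.

Likewise, $x_1$ effectively ranges over rulers. Indeed, suppose it has only finitely many markers. If $Q_1=\exists$, the trajectory that always moves all variables falsifies $\psi$. If $Q_1=\forall$, choosing $x_K=x_1$ makes $\psi$ true under all trajectories.

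For the remaining assignments, every trajectory satisfying $\mathit{lock}$ supplies $\gamma=(\alpha_1,\dots,\alpha_K)$. For the last coordinate, this uses that $\mathtt v$ is constant on each block. Moreover, for any unbounded pointer $h$, we can always advance $x_1,\dots,x_{K-1}$ and move $x_K$ according to $h$. This trajectory is proper and fair and satisfies $\mathit{lock}$. Lemma 2 therefore gives:

- If $Q_1=\exists$, then $\mathsf A\tau\,\psi$ implies that $\mathcal M$ rejects $\gamma$.
- If $Q_1=\forall$, then rejection of $\gamma$ implies $\mathsf A\tau\,\psi$.
- In both cases, the two are equivalent if $x_1$ is wide.

Every $\alpha_1$ is the content of a wide ruler. By Remark 1, $\mathcal T_M$ thus satisfies the sentence exactly if

$$Q_1\alpha_1\cdots Q_K\alpha_K:\ \mathcal M\text{ rejects }(\alpha_1,\dots,\alpha_K).$$

By Lemma 1, this is hard for $\mathcal C(Q_1\cdots Q_K\forall)=\mathcal C(w\mathsf A)$. ∎

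## 6 Conclusion

AHLTL satisfiability is $\Sigma^1_2$-complete, so the upper bound of Regaud and Zimmermann is tight. For layered prefixes outside the decidable cases, the trajectory quantifiers alone determine the complexity of satisfiability, while all quantifiers contribute to that of model-checking. Without the restriction on the order of quantifiers, satisfiability is $\Sigma^2_1$-complete.

We have not classified finite-state satisfiability by prefix, nor the individual prefixes that are not layered. It also remains to determine which of the lower bounds hold without the next operator.
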